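\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Power Guarantee\\ for Power Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile health study that personalizes treatment with a bandit algorithm must still be able to detect whether the treatment works. \citet{yao2021} showed that the desired statistical power is retained whenever the action probabilities stay in an explicit interval, however they are chosen within it. In this work, we give a short, self-contained proof of that guarantee. The two matrices in the estimator's sandwich covariance differ by one factor of the regression weight, and the interval is exactly an upper bound on that weight. The general guarantee and its equality case follow together, with no matrix differentiation. We also make the large-sample limit precise, in a form that allows the effect and the policy to change with the number of users.
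\end{abstract}

\section{Introduction}

In a mobile health study, each user is randomized many times between receiving an intervention and receiving none. A contextual bandit can tune these randomizations to the user. However, an algorithm that nearly always picks the same action leaves little data for comparing the two, and the study may lose \emph{power}, its chance of detecting a real treatment effect.

\citet{yao2021} resolved this tension by computing an interval $[\pi_{\min},\pi_{\max}]$ from the sample size, the noise level and the effect size. Their main theorem (their Theorem~3) says that every policy with action probabilities in this interval attains the desired power, even a policy chosen adversarially from the user's history. Their Theorem~2 gives the Type 1 error and shows that the desired power is met exactly at the endpoints.

Their proof (their Appendices A.2--A.4) has five stages. It identifies the limit of the estimator through potential outcomes. It expands the estimating equation to obtain normality. It computes the covariance with a mis-specification term, which is then shown to vanish. It solves the case of a constant probability. Finally, it differentiates the non-centrality parameter, through a matrix inverse, with respect to each regression weight.

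In this work, we prove both theorems from one comparison. With weights $w_t=1/(\pi_t(1-\pi_t))$ and regressors $X_t$, the estimator has asymptotic covariance $M^{-1}VM^{-1}$, where
\[
M=\E\sum_t w_tX_tX_t^\top,\qquad V=\sigma^2\,\E\sum_t w_t^2X_tX_t^\top .
\]
The constraint on $\pi_t$ says that $w_t\le1/\triangle$ for an explicit number $\triangle$. Hence $V\preceq(\sigma^2/\triangle)M$, and the guarantee follows. This replaces the last three stages. The exact formula for the least squares error replaces the first two.

\paragraph{Generalizable Insights for Machine Learning in the Context of Healthcare}
After weighting, the analysis of a bandit study is an ordinary regression in which the algorithm sets the noise variance at each step to $\sigma^2w_t$. Clipping the probabilities caps this variance. A study designer can therefore plan as though every step had the largest variance allowed.

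\paragraph{Structure}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} sets up the model and the test. Section~\ref{sec:power} proves the power guarantee, and Section~\ref{sec:ext} gives two further consequences of the argument. Appendix~\ref{sec:proofs} contains the routine limit theorem, along with an example showing that the limit needs some regularity.

\section{Related Work}\label{sec:related}

The test studied here comes from work on micro-randomized trials. \citet{liao2016} used an action-centered regression and derived its non-centrality parameter for probabilities fixed in advance. \citet{boruvka2018} introduced weights and allowed the probabilities to depend on the history. For such designs, \citet{dempsey2020} compute sample sizes by simulation. These works analyze a given randomization scheme, while the guarantee of \citet{yao2021} holds over a whole class of schemes.

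Other works study bandits and inference in different settings. \citet{li2025} obtain a clipping level from a variance bound, in a model with habituation and recovery. \citet{zhang2022} treat algorithms that pool data across users, for which the usual sandwich covariance needs a correction. We know of no earlier proof of the theorem considered here other than the original one.

Our tools are classical. Sandwich covariances and their estimation go back at least to \citet{white1980} and \citet{liang1986}, and bounding a sandwich by the largest error variance is folklore in regression. Measuring power against effects of order $N^{-1/2}$ is Pitman's idea \citep[see][Chapter~14]{vaart1998}. The interval, the block-diagonal form of $M$ and the cancellation of cross terms in $V$ all appear in \citet{yao2021}. Our contribution is the shorter route from these ingredients to the guarantee, together with a precise treatment of the limit. We use no result of that paper as an input.

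\section{Technical Preliminaries: Notation, Model, and Statistical Setting}\label{sec:background}

\paragraph{Basic Notation}
There are $N$ users, each observed for $T$ steps. At step $t$, user $n$ receives an action $A_{nt}\in\{0,1\}$ and then a reward $R_{nt}$. The history $H_{nt}$ holds that user's contexts up to step $t$ and all earlier actions and rewards. The action probability $\pi_{nt}=P(A_{nt}=1\mid H_{nt})\in(0,1)$ and the features $B_{nt}\in\mathbb R^q$, $Z_{nt}\in\mathbb R^p$ are known functions of $H_{nt}$. Set
\[
w_{nt}=\frac1{\pi_{nt}(1-\pi_{nt})},\qquad
X_{nt}=\begin{bmatrix}B_{nt}\\(A_{nt}-\pi_{nt})Z_{nt}\end{bmatrix}.
\]
A bar denotes an average over users, and $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix. We write $U\preceq U'$ when $U'-U$ is positive semidefinite. Inversion reverses this order on positive definite matrices \citep[Corollary~7.7.4]{horn2013}.

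\paragraph{Preliminaries: Environment}
Both of our model assumptions are contained in the hypotheses of Theorems~2 and~3 of \citet{yao2021}.
\begin{enumerate}
\item[(A1)] Users are independent and identically distributed. The matrices $F=\E\sum_tw_{nt}B_{nt}B_{nt}^\top$ and $G=\E\sum_tZ_{nt}Z_{nt}^\top$ are finite and invertible.
\item[(A2)] For a vector $\theta^*=(\gamma^*,\delta_0)\in\mathbb R^{q+p}$, the errors $\epsilon_{nt}=R_{nt}-X_{nt}^\top\theta^*$ satisfy $\E[\epsilon_{nt}\mid H_{nt},A_{nt}]=0$ and $\E[\epsilon_{nt}^2\mid H_{nt},A_{nt}]=\sigma^2>0$.
\end{enumerate}
The treatment effect is $Z_{nt}^\top\delta_0$. Contexts may be non-stationary and may depend on past actions in any way. Each user is summarized by $D_n$ and $S_n$, with moments $M$ and $V$:
\[
D_n=\sum_{t=1}^Tw_{nt}X_{nt}X_{nt}^\top,\qquad
S_n=\sum_{t=1}^Tw_{nt}X_{nt}\epsilon_{nt},\qquad
M=\E D_n,\qquad V=\E S_nS_n^\top .
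\]
Given $H_{nt}$, the centered action $A_{nt}-\pi_{nt}$ has mean $0$ and variance $1/w_{nt}$. Therefore
\begin{equation}\label{eq:M}
M=\begin{bmatrix}F&0\\0&G\end{bmatrix}.
\end{equation}

\paragraph{Preliminaries: Hypothesis Testing}
We test $\delta_0=0$ against $\delta_0\ne0$, aiming for Type 1 error $\alpha_0$ and power $1-\beta_0$, where $0<\alpha_0<1-\beta_0<1$. Let $\kappa$ be the $(1-\alpha_0)$-quantile of $\chi_p^2$. Let $\Psi(c)$ be the probability that a $\chi^2_p$ variable with non-centrality $c$ exceeds $\kappa$. It is standard that $\Psi$ is continuous and increases strictly from $\Psi(0)=\alpha_0$ to $1$. Define $c_{\beta_0}$ by $\Psi(c_{\beta_0})=1-\beta_0$.

\paragraph{Preliminaries: Test Statistic}
The estimator $\hat\theta=(\hat\gamma,\hat\delta)$ minimizes $\sum_{n,t}w_{nt}(R_{nt}-X_{nt}^\top\theta)^2$. By the normal equations,
\begin{equation}\label{eq:error}
\hat\theta-\theta^*=\bar D^{-1}\bar S .
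\end{equation}
Let $\hat S_n=S_n-D_n(\hat\theta-\theta^*)$, which is $S_n$ computed from the fitted residuals, and let $\hat V=\frac1N\sum_n\hat S_n\hat S_n^\top$. Write $\Sigma_\delta$ and $\hat\Sigma_\delta$ for the lower right $p\times p$ blocks of $M^{-1}VM^{-1}$ and $\bar D^{-1}\hat V\bar D^{-1}$. The test rejects when the inverses exist and $N\hat\delta^\top\hat\Sigma_\delta^{-1}\hat\delta>\kappa$.\footnote{For $\Sigma_\delta$, $\hat\Sigma_\delta$ and $c_{\beta_0}$ we follow the derivations in the appendix of \citet{yao2021}. Their main text has three misprints: the middle factor of $\Sigma_\delta$ is inverted, the estimated middle factor averages over users before taking the outer product, and the equation for $c_{\beta_0}$ has $\beta_0$ in place of $1-\beta_0$.} Its non-centrality parameter is
\[
c_N=N\delta_0^\top\Sigma_\delta^{-1}\delta_0 .
\]

As $N\to\infty$ we hold $T,p,q,\sigma^2$ fixed, but let the law of a user's trajectory, including the policy and $\delta_0$, depend on $N$. We call such a sequence of trials \emph{regular} if $M^{-1}$ is bounded and $|D_1|$ and $|S_1|^2$ are uniformly integrable over $N$. The limit theorem of \citet{yao2021} concerns a single law with $M$ and $V$ finite, and in that case regularity is automatic.

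\begin{theorem}\label{thm:limit}
Assume (A1) and $\E S_n=0$. Along any regular sequence of trials with $\Sigma_\delta^{-1}$ bounded, the test rejects with probability $\Psi(c_N)+o(1)$.
\end{theorem}
\begin{proof}
(Sketch) Apply the law of large numbers to $\bar D$ and the central limit theorem to $\bar S$ in Equation~\eqref{eq:error}. The full proof is in Appendix~\ref{sec:limit}.
\end{proof}

\section{Power Constrained Bandits}\label{sec:power}

We now prove Theorems~2 and~3 of \citet{yao2021} together.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2) with $\delta_0\ne0$. Set
\[
\triangle=\frac{\sigma^2c_{\beta_0}}{N\delta_0^\top G\delta_0},\qquad
\pi_{\min}=\frac{1-\sqrt{1-4\triangle}}2,\qquad
\pi_{\max}=\frac{1+\sqrt{1-4\triangle}}2,
\]
where $\triangle\le1/4$ so that the interval exists. Let the policy be any policy with $\pi_{nt}\in[\pi_{\min},\pi_{\max}]$ for all $n,t$.
\begin{enumerate}
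\item[(a)] For every $N$, we have $c_N\ge c_{\beta_0}$, that is, $\Psi(c_N)\ge1-\beta_0$. Equality holds if every $\pi_{nt}$ equals $\pi_{\min}$ or $\pi_{\max}$.
\item[(b)] Along any regular sequence of trials, the power is $\Psi(c_N)+o(1)$. Its limit inferior is therefore at least $1-\beta_0$. It converges whenever $c_N$ converges in $[0,\infty]$, and in the endpoint case its limit is $1-\beta_0$.
\item[(c)] If the same intervals are used when the true effect is zero, the Type 1 error converges to $\alpha_0$ along any regular sequence of trials.
\end{enumerate}
\end{theorem}

\begin{proof}
The endpoints are the roots of $\pi(1-\pi)=\triangle$, so $4\le w_{nt}\le1/\triangle$, and $w_{nt}=1/\triangle$ at either endpoint. In particular, the terms $w_{nt}X_{nt}\epsilon_{nt}$ of $S_n$ are square integrable. The $t$-th term has mean zero given $(H_{nt},A_{nt})$, and all earlier terms are functions of $H_{nt}$. Hence $\E S_n=0$, the cross terms in $V$ vanish, and
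\begin{equation}\label{eq:V}
V=\sigma^2\,\E\sum_{t=1}^Tw_{nt}\cdot w_{nt}X_{nt}X_{nt}^\top .
\end{equation}
Bounding the first factor $w_{nt}$ gives $4\sigma^2M\preceq V\preceq(\sigma^2/\triangle)M$. Multiply by $M^{-1}$ on both sides, take the lower right block using Equation~\eqref{eq:M}, and invert:
\begin{equation}\label{eq:key}
\frac{\triangle}{\sigma^2}\,G\;\preceq\;\Sigma_\delta^{-1}\;\preceq\;\frac1{4\sigma^2}\,G .
\end{equation}
The left inequality gives $c_N\ge N\triangle\,\delta_0^\top G\delta_0/\sigma^2=c_{\beta_0}$, and it is an equality if every $w_{nt}$ equals $1/\triangle$. This proves (a).

Along a regular sequence $G$ is bounded, so the right inequality bounds $\Sigma_\delta^{-1}$. Theorem~\ref{thm:limit} now gives (b). The derivation of Equation~\eqref{eq:key} did not use the value of the true effect, so Theorem~\ref{thm:limit} with $c_N=0$ gives (c).
\end{proof}

The proof never compares two policies. All expectations, including $G$, are taken under the policy actually run, so it does not matter how that policy influences later contexts. A designer who knows only a lower bound on $\delta_0^\top G\delta_0$ obtains a narrower interval, to which the guarantee still applies.

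\paragraph{The Meaning of the Limit}
The proofs of \citet{yao2021} take $\Psi(c_N)$ as the asymptotic power, so part (a) is their power guarantee, under their assumptions. Part (b) connects it to the actual rejection probability, and it covers two main regimes.
\begin{itemize}
\item \emph{A fixed law.} The proof shows that $V$ is finite, so no further assumption is needed. Here $c_N\to\infty$ and the power tends to $1$.
\item \emph{A small effect, $\delta_0=h/\sqrt N$.} Here $\triangle=\sigma^2c_{\beta_0}/(h^\top Gh)$, and the value $1-\beta_0$ is attained at the endpoints. Suppose, for example, that the features, $F^{-1}$, $G^{-1}$ and $\E\epsilon_{nt}^4$ are uniformly bounded. Then $w_{nt}$, $D_1$ and $\E|S_1|^4$ are bounded, so the sequence is regular however the policy varies with $N$.
\end{itemize}
Regularity cannot simply be deleted from (b) and (c). If $\delta_0$ is fixed and the policy follows $\pi_{\min}$ down to zero at rate $1/N$, then the two conclusions cannot both hold in general, for any test (Appendix~\ref{sec:example}).

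\section{Directions for Extensions}\label{sec:ext}

\paragraph{Mis-specified Marginal Rewards}
Theorem~1 of \citet{yao2021} gives the asymptotic normality of $\hat\delta$ without (A2), and it follows from the same identities. Assume (A1) for a fixed law, and assume that $\E[R_{nt}\mid H_{nt},A_{nt}=1]-\E[R_{nt}\mid H_{nt},A_{nt}=0]=Z_{nt}^\top\delta_0$. Define $\theta^*=M^{-1}\E\sum_tw_{nt}X_{nt}R_{nt}$, where this expectation and $V$ are taken to be finite, as in the original proof. Then $\E S_n=0$ by construction. Since $\E[w_{nt}(A_{nt}-\pi_{nt})R_{nt}\mid H_{nt}]=Z_{nt}^\top\delta_0$, Equation~\eqref{eq:M} shows that the last $p$ coordinates of $\theta^*$ are $G^{-1}G\delta_0=\delta_0$. Equation~\eqref{eq:error} and the central limit theorem then give $\sqrt N(\hat\delta-\delta_0)\Rightarrow\mathcal N(0,\Sigma_\delta)$.

\paragraph{Constraints That Hold on Average}
Assume (A1), (A2), $\delta_0\ne0$ and bounded weights, and write $\tau_{nt}=Z_{nt}^\top\delta_0$. Equations~\eqref{eq:M} and~\eqref{eq:V} give $G\Sigma_\delta G=\sigma^2\E\sum_tw_{nt}Z_{nt}Z_{nt}^\top$. The Cauchy--Schwarz inequality for $\Sigma_\delta^{-1/2}\delta_0$ and $\Sigma_\delta^{1/2}G\delta_0$ then yields
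\[
c_N\ge\frac{N(\delta_0^\top G\delta_0)^2}{\delta_0^\top G\Sigma_\delta G\delta_0}
=\frac{N\big(\E\sum_t\tau_{nt}^2\big)^2}{\sigma^2\,\E\sum_tw_{nt}\tau_{nt}^2}.
\]
Thus $c_N\ge c_{\beta_0}$ as soon as $\E\sum_tw_{nt}\tau_{nt}^2\le\triangle^{-1}\E\sum_t\tau_{nt}^2$. A policy may leave the interval at some steps if it explores enough at others.

\section{Discussion \& Conclusion}

The power guarantee for clipped bandits is the scalar bound $w_{nt}\le1/\triangle$ applied inside a sandwich covariance. It covers any algorithm whose executed actions have probabilities in the interval, including the data-dropping and action-flipping wrappers of \citet{yao2021}. The regret bounds for those wrappers are separate results, which we have not revisited. Like the original guarantee, ours is asymptotic in the number of users, and a version with explicit error terms for small studies would be useful.

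\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

We use two textbook facts about independent, identically distributed vectors $Y_1,\dots,Y_N$ whose law may depend on $N$.
\begin{itemize}
\item \emph{Law of large numbers.} If $|Y_1|$ is uniformly integrable, then $\bar Y-\E Y_1\to0$ in probability. (Truncating at level $K$ gives $\E|\bar Y-\E Y_1|\le K/\sqrt N+2\E[|Y_1|\mathbf 1_{|Y_1|>K}]$.)
\item \emph{Lindeberg's central limit theorem.} If $\E Y_1=0$, $|Y_1|^2$ is uniformly integrable and $\E Y_1Y_1^\top\to V_\infty$, then $\sqrt N\bar Y\Rightarrow\mathcal N(0,V_\infty)$ \citep[Proposition~2.27]{vaart1998}.
\end{itemize}

\begin{proof}
Regularity bounds $M$ and $V$. By passing to subsequences, we may assume that $M\to M_\infty$, that $V\to V_\infty$, and that $\sqrt N\delta_0$ either converges or tends to infinity in norm. Since $M^{-1}$ and $\Sigma_\delta^{-1}$ are bounded, $M_\infty$ and $\Sigma_\infty=\lim\Sigma_\delta$ are invertible.

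\emph{The estimator.} Equation~\eqref{eq:error} and the two facts give
\[
\sqrt N(\hat\theta-\theta^*)=\bar D^{-1}\sqrt N\bar S\Rightarrow\mathcal N(0,M_\infty^{-1}V_\infty M_\infty^{-1}).
\]

\emph{The estimated covariance.} Since $\hat S_n-S_n=-D_n(\hat\theta-\theta^*)$,
\[
r:=\frac1N\sum_n|\hat S_n-S_n|^2\le N|\hat\theta-\theta^*|^2\cdot\frac{\sum_n|D_n|}{N}\cdot\frac{\max_n|D_n|}{N}.
\]
The first two factors are bounded in probability. The third tends to $0$ in probability, because $P(\max_n|D_n|>\eta N)\le\eta^{-1}\E[|D_1|\mathbf 1_{|D_1|>\eta N}]\to0$ for each $\eta>0$. By Cauchy--Schwarz,
\[
\Big|\hat V-\frac1N\sum_nS_nS_n^\top\Big|\le r+2\Big(\frac rN\sum_n|S_n|^2\Big)^{1/2}\to0
\]
in probability. The law of large numbers now gives $\hat V\to V_\infty$, and so $\hat\Sigma_\delta\to\Sigma_\infty$, in probability.

\emph{The test.} If $\sqrt N\delta_0\to h$, then $\sqrt N\hat\delta\Rightarrow\mathcal N(h,\Sigma_\infty)$. The statistic converges in law to a $\chi^2_p$ variable with non-centrality $c=h^\top\Sigma_\infty^{-1}h=\lim c_N$, so the rejection probability and $\Psi(c_N)$ both tend to $\Psi(c)$. If $\sqrt N|\delta_0|\to\infty$, then $c_N\to\infty$ and the statistic tends to infinity in probability, so the rejection probability and $\Psi(c_N)$ both tend to $1$.
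\end{proof}

\subsection{The Effect of Vanishing Probabilities on Power}\label{sec:example}

This example is not used in the proof of Theorem~\ref{thm:main}. It shows that the limits in that theorem can fail along an unrestricted sequence of trials.

\begin{proposition}
Let $T=1$, $B_{n1}=Z_{n1}=1$ and $R_{n1}=A_{n1}\delta_0+\epsilon_{n1}$, where the errors are independent standard normals, independent of the actions. Fix $\delta_0\ne0$ and take $\pi_{n1}=\pi_{\min}$. Then (A1) and (A2) hold. For every $N$ with $\triangle\le1/4$, the power of any test exceeds its Type 1 error by at most $2c_{\beta_0}/\delta_0^2$, which is less than $1-\beta_0-\alpha_0$ when $|\delta_0|$ is large.
\end{proposition}

\begin{proof}
The assumptions hold with $G=1$, $\sigma^2=1$ and $\gamma^*=\pi_{\min}\delta_0$. Generate the data with and without the effect from the same actions and errors. The two data sets agree unless some user is treated. That event has probability at most $N\pi_{\min}=N\triangle/\pi_{\max}\le2N\triangle=2c_{\beta_0}/\delta_0^2$.
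\end{proof}

\end{document}
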